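# Longer Memory, Lower Regret: Bandits with Smooth Composite Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by systems that are judged on a rolling average of recent outcomes, we study adversarial $K$-armed bandits in which each round's loss is a known function $F$ of the average of the last $w$ values collected by the learner. This is a composite loss in the sense of Dekel, Ding, Koren and Peres (2014a). It covers the soft maximum, the geometric mean, and every other smooth quasi-arithmetic mean. For nonlinear $F$, the best known policy regret over $T$ rounds is $\tilde O((Kw)^{1/3}T^{2/3})$. We show that for every twice continuously differentiable, non-affine $F$ with positive derivative, the optimal regret is

$$\tilde\Theta\big((K/w)^{1/3}\,T^{2/3}\big)\qquad\text{whenever } T\ge Kw^2 .$$

We first establish the lower bound, using instances that charge for switching through a hidden proper scoring rule. We then match it with PACE, a Probe-And-ChasE algorithm. The optimal regret therefore *decreases* as the window grows, and it reaches the memoryless rate $\sqrt{KT}$ at $w=\sqrt{T/K}$. Finally, we show that this effect can fail without monotonicity and is reversed for the hard minimum and maximum.

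## 1. Introduction

A decision-maker is often evaluated on a summary of several recent outcomes. A service may be penalized for its rolling average latency, or a machine may wear at a rate set by its recent load. When the summary is nonlinear, the cost of one outcome depends on the outcomes around it. Trying a new action then also changes what the neighboring actions cost.

Dekel et al. (2014a) modeled this as *online learning with composite losses*. An oblivious adversary assigns a value to every arm in every round, and the learner pays a known function of the last $w$ values it selected. They proved that linear functions allow regret $\tilde O(\sqrt T)$, while the minimum or maximum of two consecutive values forces $\tilde\Omega(T^{2/3})$. They left open which other functions are hard.

The role of the window length has also remained open. To our knowledge, the only upper bound for general nonlinear functions comes from the mini-batching of Arora et al. (2012). With a tuned batch length it gives $\tilde O((Kw)^{1/3}T^{2/3})$, which suggests that longer windows make learning harder. We settle both questions for smooth means, and find that the dependence on $w$ goes the other way.

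### 1.1. Main Contributions

Let the loss be $F$ applied to the window average, where $F$ is twice continuously differentiable and $F'>0$.

1. If $F$ is not affine and $T\ge Kw^2$, every policy has regret $\tilde\Omega((K/w)^{1/3}T^{2/3})$. Hence the arithmetic mean is the only smooth quasi-arithmetic mean that allows $\sqrt T$ regret for a fixed window (Theorem 1).

2. PACE has regret $\tilde O((K/w)^{1/3}T^{2/3}+Kw)$ and does not need $F$ to be convex. For $T\ge Kw^2$, this improves the previous bound by a factor of $w^{2/3}$ and is optimal, both up to logarithms (Theorem 2).

3. The improvement does not extend to all composite losses. It is absent for a smooth non-monotone $F$, and the factor $w^{1/3}$ is necessary for the minimum and the maximum (Proposition 1).

| Loss on a window of length $w$ | Previous upper bound | This paper, for $T\ge Kw^2$ |
|---|---|---|
| Any smooth non-affine $F$ with $F'>0$ | $\tilde O((Kw)^{1/3}T^{2/3})$ | $\tilde\Theta((K/w)^{1/3}T^{2/3})$ |
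| A smooth non-monotone $F$, $K=2$ | $\tilde O(w^{1/3}T^{2/3})$ | $\tilde\Omega(T^{2/3})$ |
| Minimum or maximum, $K=2$, $w$ even | $\tilde O(w^{1/3}T^{2/3})$ | $\tilde\Omega(w^{1/3}T^{2/3})$ |

### 1.2. Related Work

**Composite Losses:** The closest work is Dekel et al. (2014a). Their lower bound simulates a switching cost with perturbations at hidden times. We follow that plan, but their perturbations are specific to the minimum or maximum of two values. Cesa-Bianchi et al. (2022) study losses that the adversary spreads additively over $w$ rounds. Their optimal regret is $\tilde\Theta(\sqrt{wKT})$, which grows with $w$. We use their randomly placed update times, an idea they attribute to Dekel, Hazan and Koren (2014).

**Bandits with Switching Costs:** Following Cesa-Bianchi et al. (2013), Dekel et al. (2014b) proved that a unit switching cost forces regret $\tilde\Omega(K^{1/3}T^{2/3})$. We use their multi-scale random walk. Gan (2026) determined the exact logarithmic factor. His algorithm makes loss-dependent detours that cancel correlation terms, and our chase episodes serve a similar purpose. Here the terms to be cancelled come from the curvature of $F$, and the price of a deviation depends on future values.

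**Algorithmic Tools:** PACE uses log-barrier mirror descent (Foster et al. 2016, Wei and Luo 2018) and a randomized bias correction in the style of Rhee and Glynn (2015). Betting on a running sum, with a potential-based analysis, appears in sequence prediction (e.g., Kapralov and Panigrahy 2011).

## 2. Problem Formulation

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$, and $(s,t]$ for the rounds $s+1,\dots,t$. The letters $c$ and $C$ denote positive constants that depend only on $F$ and may change between lines. A tilde on $O$, $\Omega$ or $\Theta$ hides such constants and powers of $\log T$.

### 2.2. Model

**Model Primitives:** There are $K\ge2$ arms, $T\ge2$ rounds, and a window length $w\ge2$. A *link* $F:[0,1]\to[0,1]$ is twice continuously differentiable, with

$$0<a\le F'\le b,\qquad |F''|\le L .$$

All of these are known to the learner. Before play, an adversary fixes values $\ell_t(i)\in[0,1]$ for $t\in[T]$ and $i\in[K]$. We set $\ell_t\equiv0$ for $t\notin[T]$.

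**Composite Loss:** In round $t$, the learner chooses an arm $X_t$, possibly at random, and collects $Z_t=\ell_t(X_t)$. For a sequence $z$, define

$$(Az)_t=\frac1w\sum_{s=t-w+1}^{t}z_s,\qquad H(z)=\sum_{t=1}^T F\big((Az)_t\big).$$

The learner pays and observes $F((AZ)_t)$. We call $(t-w,t]$ a *window*.

**Objective:** The policy regret is $\mathbb E H(Z)-\min_i H(\ell(i))$. The optimal regret $R^*(T,w,K)$ is its infimum over policies of the supremum over tables $\ell$.

**Remark 1 (Feedback).** Since $F$ is invertible, the learner recovers $(AZ)_t$, and then $Z_t=w[(AZ)_t-(AZ)_{t-1}]+Z_{t-w}$. We therefore treat $Z_t$ as observed.

**Remark 2 (Smooth Means).** A quasi-arithmetic mean has the form $g^{-1}(\frac1w\sum_s g(v_s))$. Call it smooth if $g$ is twice continuously differentiable with $g'\neq0$ on a compact interval of values. After affine rescaling, it fits our model with $z=g(v)$ and $F=g^{-1}$. Examples are the soft maximum and soft minimum at any fixed temperature. The geometric, harmonic and power means also qualify when values are bounded away from zero.

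**Additional Notations:** Let $x_t(i)=(A\ell(i))_t$ and $f_t(i)=F(x_t(i))$. Both proofs use the identity

$$F(x+u+v)-F(x+u)-F(x+v)+F(x)=uv\,F''(y), \tag{1}$$

which holds for some $y$ in the convex hull of the four arguments.

### 2.3. Where Batching Loses

Mini-batching holds an arm for $B$ rounds at a time. Its regret bound is of order $\sqrt{KTB}+wT/B$, because it charges $w$ for each switch and treats each batch as one sample of constant precision.

Both charges can be too pessimistic. Suppose two arms fluctuate independently around a common level, so that their window averages differ by about $w^{-1/2}$. By (1), a switch in a random direction then costs only $O(1)$. Also, splitting one window between the arms measures their loss difference with variance $O(1/w)$. Each observation saves a factor of $w$.

These savings vanish when the window averages are far apart. In that case, however, one arm is locally better, and the learner can profit by moving toward it. Our upper bound shows that this profit covers the lost savings.

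## 3. Optimal Regret for Smooth Increasing Links

### 3.1. Lower Bound

**Theorem 1.** *Suppose $F$ is not affine. There are $c,T_0>0$, depending only on $F$, such that for all $K,w\ge2$ and $T\ge\max\{Kw^2,T_0\}$,*

$$R^*(T,w,K)\ \ge\ c\,\frac{(K/w)^{1/3}\,T^{2/3}}{\log^{5/3}T}.$$

*Proof Sketch.* Appendix A has the complete proof. We place random signs in cells of length $\Theta(w)$ and secretly modify some cells. In a *signal* cell, the signs have a bias of size about $w^{-1/2}$ that follows a multi-scale random walk and slightly favors one arm. In a *toll* cell, the signs are correlated with the past and the future so that changing arms is costly. A complete change of arm between adjacent cells costs $\tilde\Omega(1)$, and a partial change costs proportionally less. The learner's information is bounded by the same measure of change. Balancing the toll against the cost of missing the favored arm gives the bound. ∎

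**Remark 3 (The Role of the Scoring Rule).** To make switching costly, an arm's values must be correlated over time. This makes them predictable, and a learner could gain far more from prediction than it loses to curvature. We remove that gain by also correlating the values with a future shift common to all arms. The expected cost of an arm then becomes a quadratic score (Brier 1950). This score is minimized when the arm's history agrees with the history that the learner actually collected.

### 3.2. The Probe-and-Chase Algorithm (PACE)

PACE keeps a distribution $q$ and usually plays a *resident* arm drawn from it. At rare random times it draws a *challenger* and runs one of two episodes. A *probe* estimates the loss difference of the two arms and updates $q$. A *chase* plays the challenger more often when it appears locally better, and leaves $q$ unchanged.

---

**Algorithm 1 (PACE)**

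**Parameters.** The constants $\beta,\theta\in(0,1/4]$ depend only on $F$ and are chosen in Appendix B. Set

$$B=\max\Big\{6w,\Big(\frac{wT}{K\log T}\Big)^{1/3}\Big\},\quad \rho=\frac1B\Big(1-\frac1B\Big)^{3w},\quad \eta=\theta\rho w,\quad n=\Big\lfloor\frac{aw}{2b}\Big\rfloor .$$

**Schedule.** Let $q$ be uniform and draw the resident $I\sim q$. Toss an independent Bernoulli$(1/B)$ coin for each integer time. A time $\tau\in\{0,\dots,T-4w\}$ is *active* if its coin is 1 and the preceding $3w$ coins are 0. At each active $\tau$, draw $J\sim q$. Run a probe with probability $\theta$, and a chase otherwise. In all remaining rounds, play the resident.

**Probe.** Draw a uniformly random subset $S$ of $(\tau,\tau+w]$, and let $S'$ be its complement in that window. Write $\hat f(k,S)=F(\min\{1,\frac2w\sum_{s\in S}\ell_s(k)\})$.

- With probability $1/2$, play $J$ on $S$ and $I$ on $S'$. Set $G=2[\hat f(J,S)-\hat f(I,S')]$.
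- With probability $1/4$, play $J$ on the whole window. Set $G=4[f_{\tau+w}(J)-\hat f(J,S)]$.
- With probability $1/4$, play $I$ on the whole window. Set $G=-4[f_{\tau+w}(I)-\hat f(I,S)]$.

Define $q'$ by

$$\frac1{q'(k)}=\frac{1+\eta G\,\mathbf 1[k=J]}{q(k)}-\nu,$$

where $\nu$ makes $q'$ a positive probability vector. Draw $I'\sim q'$. From round $\tau+2w+1$ on, replace $(q,I)$ by $(q',I')$.

**Chase** (skipped if $n<2$). Draw $r$ uniformly from $[n]$ and set $\hat D_0=0$. Let $\varphi(y)=\min\{1,\max\{0,-y/n\}\}$. In round $\tau+s$, for $s=1,\dots,r$:

- With probability $\pi_s=\beta^2+\beta\varphi(\hat D_{s-1})$, play $J$ and set $\hat D_s=\hat D_{s-1}+Z_{\tau+s}/\pi_s$.
- Otherwise, play $I$ and set $\hat D_s=\hat D_{s-1}-Z_{\tau+s}/(1-\pi_s)$.

---

### 3.3. Regret Analysis and Design Rationale

**Theorem 2.** *For all $K,w,T\ge2$, the regret of PACE is at most*

$$C\Big[\Big(\frac{K\log T}{w}\Big)^{1/3}T^{2/3}+Kw\log T\Big].$$

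*Proof Sketch.* Appendix B has the complete proof. We define an *energy* $\mathcal E$ that measures how far apart the partial sums of two arms drawn from $q$ tend to be. The costs of probing, of changing the resident, and of the variance of $G$ total $O(\theta(\rho T+\mathcal E))$. The chases contribute $O(\rho T+w)-c\,\mathcal E$. For small $\theta$, the energy cancels. What remains is $O(K\log T/(\rho^2w)+\rho T+w)$, which our choice of $B$ balances. ∎

**Remark 4 (Why Chasing Pays).** The marginal cost of a value is an average of $F'$ over $w$ windows, most of which end in the future. The learner does not know this cost. It is nevertheless at least $a$, and it changes by at most $b/w$ per round. Over a chase of length at most $aw/(2b)$, lowering the sum of the collected values therefore outweighs any change in the marginal cost.

### 3.4. The Effect of Window Length

When $T\ge Kw^2$, we have $Kw\le (K/w)^{1/3}T^{2/3}$, so the two theorems match.

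**Corollary 1.** *For every non-affine link $F$, and $T\ge\max\{Kw^2,T_0\}$,*

$$R^*(T,w,K)=\tilde\Theta\big((K/w)^{1/3}T^{2/3}\big).$$

This is the rate of a bandit with switching cost $1/w$, whereas batching treats the switching cost as $w$. For fixed $K$ and $w\asymp T^{\gamma}$ with $0\le\gamma\le1/2$, the regret exponent is $(2-\gamma)/3$. It falls from $2/3$ to $1/2$ as the window grows.

## 4. Beyond Smooth Increasing Links

We now consider two losses outside the model of Section 2, with regret defined in the same way.

**Proposition 1.** *Let $K=2$, and let $T\ge2w^2$ be sufficiently large. The following hold even if $Z_t$ is observed.*

*(i) Suppose $F(x)=\min\{x,1-x\}$ outside $(1/3,2/3)$ and $F\ge1/3$ inside, which allows $F$ to be smooth. Then the optimal regret is $\tilde\Omega(T^{2/3})$.*

*(ii) Suppose $w$ is even and the loss is the minimum, or the maximum, of the last $w$ values. Then the optimal regret is $\tilde\Omega(w^{1/3}T^{2/3})$.*

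Both parts are short reductions to known results, given in Appendix C. In particular, the optimal regrets for the hard maximum and for the soft maximum at a fixed temperature differ by a factor of $\tilde\Theta(w^{2/3})$.

## 5. Conclusion

For smooth increasing functions of a moving average, we determined the optimal regret jointly in $K$, $w$ and $T$, up to logarithmic factors, for $T\ge Kw^2$. Every nonlinear link is hard for a fixed window, and longer windows reduce the difficulty. We have not determined the optimal regret for $T<Kw^2$, the exact logarithmic factors, or the best dependence of the constants on $F$.

---

# Supplementary and Proofs

## A. Proof of Theorem 1

Fix a policy and let $R\ge0$ be its worst-case regret. We construct random tables, called instances $0,1,\dots,K$. Under each of them, the expected regret against any fixed arm is at most $R$. Throughout, $T_0$ is large enough.

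### Step 1. The instances

Since $F$ is not affine, there is an interval $[x_0-2\zeta,x_0+2\zeta]\subseteq[0,1]$ with $\zeta>0$ on which $F''$ has constant sign and $|F''|\ge\kappa>0$. Let

$$m=\max\{1,\lfloor w/6\rfloor\},\qquad h=\lceil (w+m-1)/2\rceil,\qquad N=\lfloor (T-3w)/h\rfloor-1 .$$

For $0\le j\le N+1$, define the *cell* $C_j=(w+jh,\ w+jh+m]$. The cells are disjoint, $m\ge w/12$, and $N\ge cT/w$. Moreover:

- Each round of a cell lies in exactly $w$ windows, all contained in $[T]$.
- No window meets both $C_{j-1}$ and $C_{j+1}$, because $2h-m+1\ge w$.
- Any two rounds in adjacent cells share at least $w-h-m+1\ge w/4$ windows.

Outside the cells, every value is $x_0$. For $t\in C_j$, set

$$\ell_t(k)=x_0+\zeta\sigma_j+\zeta\xi_t(k),\qquad \sigma_j,\ \xi_t(k)\in\{\pm1\}.$$

The *transcript* records $X_t$, $\sigma_j$ and $\bar\xi_t=\xi_t(X_t)$, and so determines the learner's feedback. By default, the $\sigma_j$ are independent uniform signs, and each round has one independent uniform sign shared by all arms.

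Toss fair coins $\omega_{-1},\dots,\omega_N$. Call $j\in[N]$ a *center* if $(\omega_{j-2},\omega_{j-1},\omega_j)=(0,0,1)$. Another fair coin with index $j$ makes it a *signal center* or a *toll center*. Centers are at least 3 apart. A center $j$ changes the default law only on cells $j-1,j,j+1$, using fresh randomness.

For a small constant $c_1>0$ and a gap $\epsilon\in(0,1/2]$ chosen later, put

$$\delta=\varsigma=\frac{c_1}{\log T},\qquad \mu=\frac{c_1}{\sqrt{m\log T}} .$$

**Signal centers.** Let $p(j)$ be $j$ with its lowest nonzero binary digit cleared. Set $W_0=0$ and $W_j=W_{p(j)}+\mathcal N(0,\varsigma^2)$, with independent increments. This is the walk of Dekel et al. (2014b). Each $W_j$ sums at most $\log_2T+1$ increments. By the Gaussian tail bound, $\max_j|W_j|\le1/2$ except with probability $T^{-10}$.

At a signal center $j$ of instance $i$, draw independent $U_t$ uniform on $[-1,1]$ for $t\in C_j$. Set $\xi_t(k)=+1$ if and only if

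$$U_t\le\mu\cdot\mathrm{clip}\big(W_j-\epsilon\mathbf 1[k=i]\big),$$

where clipping is to $[-1,1]$. The right side is the mean of $\xi_t(k)$. Instance 0 favors no arm.

**Toll centers.** Let $H_j$ be the total loss of the windows meeting $C_j$. It depends only on cells $j-1,j,j+1$. Fix $\sigma_{j-1},\sigma_j$ and write $\sigma=\sigma_{j+1}$.

For $t\in C_j$, let $v$ be a vector of signs for the rounds of $C_{j-1}\cup C_j$ before $t$. Take half the change in $H_j$ when the sign at $t$ moves from $-1$ to $+1$, and average it over uniform later signs. Write the result as

$$\Phi_t(v,\sigma)=\alpha_t(v)+\gamma_t(v)\,\sigma .$$

Changing one sign moves the average of each window containing it by $2\zeta/w$. So (1) and the cell geometry give four facts.

- We have $a\zeta\le\alpha_t\le b\zeta$.
- The coefficient $\gamma_t$ has the sign of $F''$, and $\kappa\zeta^2m/(4w)\le|\gamma_t|\le L\zeta^2$.
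- Flipping one coordinate of $v$ changes $\alpha_t$ and $\gamma_t$ by at most $2L\zeta^2/w$.
- For $s\in C_{j-1}$, raising $v_s$ leaves $\gamma_t$ unchanged, since no window meets both $C_{j-1}$ and $C_{j+1}$. It changes $\alpha_t$ by at least $\kappa\zeta^2/(2w)$, with the sign of $F''$.

Let $r_t=\gamma_t/\alpha_t$. It follows that $|r_t|\le C$, that each flip changes $r_t$ by at most $C/w$, and that

$$\text{raising } v_s \text{ with } s\in C_{j-1} \text{ lowers } r_t \text{ by at least } c/w. \tag{2}$$

Let $\bar r_t$ be the mean of $r_t$ over uniform $v$. Put $\varrho_t=r_t-\bar r_t$ and

$$\Theta_t(v,\sigma)=\varrho_t(v)^2-2\varrho_t(v)(\sigma-\bar r_t).$$

Averaging over a uniform $\sigma$ gives the scoring identity

$$\mathbb E_\sigma\big[\Theta_t(v',\sigma)\Phi_t(v,\sigma)\big]=\alpha_t(v)\Big[\big(r_t(v')-r_t(v)\big)^2-\varrho_t(v)^2\Big]. \tag{3}$$

At a toll center, give each arm an independent uniform color in $\{0,1\}$. On $C_{j-1}\cup C_j$, arms of color $e$ follow a track of signs $\xi^e$. Start with independent uniform tracks. For fixed $\sigma$'s, the partial sums of

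$$\Lambda^e=\delta\sum_{t\in C_j}\xi^e_t\,\Theta_t(\xi^e_{<t},\sigma)$$

form a martingale with increments at most $C\delta\le1/8$. Stop each martingale when its absolute value first reaches $1/8$, and let $\Lambda$ be the sum of the two stopped values. Then $|\Lambda|\le1/2$. Also, $\Lambda$ has mean zero given the $\sigma$'s and the tracks on $C_{j-1}$. The law at a toll center is this uniform law multiplied by the density $1+\Lambda$.

Stopping is rare under the uniform law. McDiarmid's inequality gives $|\Theta_t|\le C|\varrho_t|\le C\sqrt{\log T/w}$ on both tracks for all $t$, except with probability $T^{-11}$. Apply the maximal Azuma inequality up to the first violation of this bound. For small $c_1$, it gives

$$\Lambda=\Lambda^0+\Lambda^1\quad\text{except with probability }T^{-10}. \tag{4}$$

### Step 2. The regret at each center

Condition on $W$ and on all centers and their types. Generate all the $\sigma$'s first, and then the other signs in time order. Each observed sign outside the center cells is uniform given the $\sigma$'s and the past. Windows meeting no center cell therefore have the same expected loss under every policy. A window meets at most one center cell, so it suffices to compare the terms $H_j$.

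Consider a signal center of instance $i\ge1$. The arms agree on cells $j-1$ and $j+1$, and $\bar\xi_t\ge\xi_t(i)$ on $C_j$. Each strict inequality raises $H_j$ by at least $2a\zeta$. The expected regret against arm $i$ at this center is thus nonnegative. If $|W_j|\le1/2$, it is at least

$$a\zeta\mu\epsilon\sum_{t\in C_j}\Pr(X_t\ne i). \tag{5}$$

In instance 0, signal centers contribute zero.

**Lemma 1.** *At a toll center $j$, the expected regret against any fixed arm is at least*

$$\frac{c\,\delta}{m^2}\sum_{s\in C_{j-1}}\sum_{t\in C_j}Q(X_s\ne X_t)-T^{-5},$$

*where $Q$ is the law of the transcript with center $j$ deleted.*

*Proof.* Let $\mathbb E^\circ$ denote expectation with the density $1+\Lambda$ replaced by 1. Under this law, the observed signs on cells $j-1,j,j+1$ are independent and uniform, whatever the policy and colors. So the transcript has law $Q$ and is independent of the colors.

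We have $\mathbb EH_j=\mathbb E^\circ H_j+\mathbb E^\circ[\Lambda H_j]$, and the first term does not depend on the policy. By (4), replacing $\Lambda$ with $\Lambda^0+\Lambda^1$ changes the second term by at most $Cw^2T^{-10}$.

Consider $\mathbb E^\circ[\xi^e_t\,\Theta_t(\xi^e_{<t},\sigma)H_j]$. Condition on the colors, the $\sigma$'s, both tracks before $t$, and the actions through $t$. If $X_t$ does not have color $e$, then $\xi_t^e$ is never observed, and the conditional expectation is zero. Otherwise, it equals $\Theta_t(\xi^e_{<t},\sigma)\Phi_t(\bar\xi_{<t},\sigma)$.

Under $\mathbb E^\circ$, the sign $\sigma$ is independent of everything before cell $j+1$. Let $V^t$ be the history, before $t$, of the track of $X_t$. Then (3) gives

$$\mathbb E^\circ[(\Lambda^0+\Lambda^1)H_j]=\delta\sum_{t\in C_j}\mathbb E^\circ\Big[\alpha_t(\bar\xi_{<t})\Big(\big(r_t(V^t)-r_t(\bar\xi_{<t})\big)^2-\varrho_t(\bar\xi_{<t})^2\Big)\Big].$$

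The term containing $\varrho_t^2$ does not depend on the policy. The other term is zero for a fixed arm, because then $V^t=\bar\xi_{<t}$.

For a general policy, condition on the colors and on the transcript up to the choice of $X_t$. The coordinates of $V^t$ in rounds spent on the other color are still independent and uniform. By Bessel's inequality and (2), the conditional variance of $r_t(V^t)$ is at least

$$\sum_{s\text{ unobserved}}\big(\mathbb E^\circ[r_t(V^t)V^t_s\mid\cdot\,]\big)^2\ \ge\ \frac c{w^2}\,\#\{s\in C_{j-1}:X_s\text{ and }X_t\text{ differ in color}\}.$$

This variance is a lower bound on the conditional mean of $(r_t(V^t)-r_t(\bar\xi_{<t}))^2$. Two distinct arms differ in color with probability $1/2$, independently of the transcript. The lemma follows from $\alpha_t\ge a\zeta$ and $m\ge w/12$. ∎

### Step 3. The centers are hidden

**Lemma 2.** *Fix an instance and $j\in[N]$. Condition on $W$ and on all coins with index at most $j-3$. Let $Q$ be the law of the transcript through cell $j$ when none of $j-2,j-1,j$ is a center. Let $P'$ be its law under any outcome of the remaining coins. For every event $E$ of this transcript,*

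$$\tfrac12Q(E)-T^{-10}\le P'(E)\le2Q(E)+T^{-10}.$$

*Proof.* Centers after $j$ do not change the law of this transcript, and at most one of $j-2,j-1,j$ is a center. A toll center multiplies a law that induces $Q$ by a density in $[1/2,3/2]$.

A signal center gives a likelihood ratio $\prod_t(1+\mu_t\bar\xi_t)$ with $m$ factors, where $\mu_t$ is predictable and $|\mu_t|\le\mu$. Under either law, its logarithm is a martingale with increments $O(\mu)$, plus a term of size $O(m\mu^2)$. Since $m\mu^2=c_1^2/\log T$, Azuma's inequality puts the ratio in $[1/2,2]$ except with probability $T^{-10}$. ∎

The event that $j$ is a center of a given type has probability $1/16$, independently of the conditioning in Lemma 2. On this event, deleting center $j$ gives the law $Q$. By Lemma 2, the mean of $Q(E)$ given $W$ is at least $\frac12\Pr(E\mid W)-T^{-10}$. Using the lemma once more,

$$\Pr(E,\ j\text{ is a signal center}\mid W)\ge\tfrac1{64}\Pr(E\mid W)-T^{-10}.$$

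Write $P_i$ for probability under instance $i$, and define

$$\Delta_j=\frac1{m^2}\sum_{s\in C_{j-1}}\sum_{t\in C_j}P_0(X_s\ne X_t),\qquad \Delta=\sum_{j=1}^N\Delta_j .$$

Summing Lemma 1 and (5) over the centers yields

$$R+1\ge \frac{c\,\Delta}{\log T},\qquad\quad R+1\ge c\,\mu\epsilon\sum_{j=1}^N\sum_{t\in C_j}P_i(X_t\ne i)\quad\text{for } i\in[K]. \tag{6}$$

### Step 4. Information

For each $j\in[N]$, independently pick a uniform round of $C_{j-1}$, and let $Y_j$ be the arm played there. Let $Y_0$ be a symbol different from all arms. For the analysis only, add

$$O_j=W_j-\epsilon\mathbf 1[Y_j=i]$$

to the transcript just before cell $j$, with $O_0=0$. Condition on the centers and their types, the sampled rounds, the learner's random seed, and all table signs other than the $\xi$'s in signal centers. Their joint law is the same in every instance.

Given the past, $O_j$ is Gaussian with variance $\varsigma^2$ and mean

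$$O_{p(j)}+\epsilon\big(\mathbf 1[Y_{p(j)}=i]-\mathbf 1[Y_j=i]\big).$$

In a signal center, $\bar\xi_t$ has conditional mean

$$\mu\cdot\mathrm{clip}\big(O_j+\epsilon(\mathbf 1[Y_j=i]-\mathbf 1[X_t=i])\big).$$

Two signs with means $y,y'\in[-1/2,1/2]$ have KL divergence at most $2(y-y')^2$. The chain rule therefore gives

$$\sum_{i=1}^K\mathrm{KL}(P_0\Vert P_i)\le\frac{\epsilon^2}{\varsigma^2}\sum_{j=1}^NP_0(Y_j\ne Y_{p(j)})+4\mu^2\epsilon^2\sum_{j=1}^N\sum_{t\in C_j}P_0(X_t\ne Y_j).$$

The double sum equals $m\Delta$. For the first sum, $Y_j\ne Y_{p(j)}$ implies $Y_k\ne Y_{k-1}$ for some $k\in(p(j),j]$. Each $k$ lies in at most one such interval of each dyadic length, and $P_0(Y_{k+1}\ne Y_k)=\Delta_k$ for $k\ge1$. Using (6),

$$\sum_{i=1}^K\mathrm{KL}(P_0\Vert P_i)\le C\epsilon^2(1+\Delta)\log^3T\le C\epsilon^2(R+1)\log^4T .$$

### Step 5. Complete the proof

The constants above do not depend on $\epsilon$. Choose

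$$\epsilon=\min\Big\{\frac12,\ c_2\sqrt{\frac{K}{(R+1)\log^4T}}\Big\},$$

with $c_2$ small enough that the average divergence is at most $1/8$. By Pinsker's and Jensen's inequalities, $\frac1K\sum_iP_i(X_t=i)\le\frac1K+\frac14\le\frac34$. Averaging (6) over $i$ gives

$$R+1\ge c\,\mu\epsilon mN\ge \frac{c\,\epsilon T}{\sqrt{w\log T}} .$$

If $\epsilon<1/2$, this rearranges to $R+1\ge c(K/w)^{1/3}T^{2/3}/\log^{5/3}T$. If $\epsilon=1/2$, the same inequality follows from $T\ge Kw^2$. Finally, $(K/w)^{1/3}T^{2/3}\ge\sqrt T$, so the additive 1 is absorbed for $T\ge T_0$. ∎

## B. Proof of Theorem 2

Fix the table and a comparator arm $i$. Assume $T\ge4w$, since otherwise the regret is at most $4w$. In this appendix, $C$ does not depend on $\beta$ or $\theta$, while $C_\beta$ may depend on $\beta$. We have $1/(2B)\le\rho\le1/B$, $\eta\le1/24$ and $|G|\le4$.

### Step 1. The update

Let $\hat g(k)=G\,\mathbf 1[k=J]/q(k)$. For positive probability vectors, let

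$$\mathcal D(u,q)=\sum_k\Big(\frac{u(k)}{q(k)}-1-\log\frac{u(k)}{q(k)}\Big).$$

**Lemma 3.** *Every update satisfies*

$$|q'(k)-q(k)|\le2\eta|G|\,q(k)\ \ \text{for all }k,\qquad \langle q-u,\hat g\rangle\le\frac{\mathcal D(u,q)-\mathcal D(u,q')}{\eta}+\eta G^2 .$$

*Proof.* Put $x=\eta G$, so $|x|\le1/4$. The normalizer $\nu$ lies between $0$ and $x/q(J)$. Hence $q'(J)$ lies between $q(J)$ and $q(J)/(1+x)$, and all other coordinates move in the opposite direction.

If $q(k)\ge q(J)$, then $|q'(k)-q(k)|\le|q'(J)-q(J)|\le2|x|q(k)$. Otherwise $q'(k)=q(k)/(1-\nu q(k))$ with $|\nu|q(k)\le|x|$, which gives the same bound.

For the second claim, direct substitution gives $\eta\langle q'-u,\hat g\rangle=\mathcal D(u,q)-\mathcal D(u,q')-\mathcal D(q',q)$. With $y=q'(J)/q(J)$,

$$\eta\langle q-q',\hat g\rangle-\mathcal D(q',q)\le x(1-y)-(y-1-\log y)\le x-\log(1+x)\le x^2 .$$

Adding the two relations proves the claim. ∎

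### Step 2. Decomposing the loss

For $t\in\mathbb Z$, let $q_t$ be the distribution produced by all episodes started before time $t-3w$, or the uniform distribution if there are none. It is independent of the coins at times $t-3w,\dots,t$, which determine whether $t$ is active.

If $\tau$ is active, then $q_\tau$ is the current distribution. The resident was drawn after $q_\tau$ was computed, and chases change neither. So, given the schedule and $q_\tau$, the arms $I$ and $J$ are independent draws from $q_\tau$. For any bounded function $\chi$,

$$\mathbb E\sum_{\tau\text{ active}}\chi(\tau,q_\tau)=\rho\sum_{\tau=0}^{T-4w}\mathbb E\,\chi(\tau,q_\tau). \tag{7}$$

Restricting the left side to probes or to chases multiplies the right side by $\theta$ or $1-\theta$.

Start by charging round $t$ the loss $f_t$ of its resident. This charge is exact unless the window meets the rounds of a probe or chase, or straddles a change of resident. Active times are more than $3w$ apart, so each window meets at most one such disturbance.

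The resident in round $t$ is drawn from $q_{t+w}$. The difference $q_{t+w}-q_{t-w}$ consists of the updates with $t\in(\tau+2w,\tau+4w]$. Therefore

$$\mathbb EH(Z)=\sum_{t=1}^T\mathbb E\langle q_{t-w},f_t\rangle+\mathbb E\sum_{\text{probes}}(\mathrm{Mix}+\mathrm{Switch}+\mathrm{Drift})+\mathbb E\sum_{\text{chases}}\mathrm{Mix}. \tag{8}$$

The terms are defined as follows.

- $\mathrm{Mix}$ is the change in $H(\ell(I))$ caused by playing $J$ in the rounds that the episode assigns to it.
- $\mathrm{Switch}=\Gamma(I,I')$. Here $\Gamma(I,k)=\sum_{t=\tau+2w+1}^{\tau+3w-1}[F((Az)_t)-f_t(k)]$, where $z$ follows arm $I$ through round $\tau+2w$ and arm $k$ afterward.
- $\mathrm{Drift}=\sum_{t\in(\tau+2w,\tau+4w]}\langle q'-q,f_t\rangle$.

### Step 3. The energy

For a pair of arms $(I,J)$, let $d=\ell(J)-\ell(I)$ and $D_{t,r}=\sum_{s\in(t,t+r]}d_s$. If $n\ge2$, define

$$V(k,r)=\sum_{t\in\mathbb Z}\mathbb E\,\mathbb E_{I,J\sim q_t}D_{t+k,r}^2,\qquad \bar V=\frac1n\sum_{r=1}^nV(0,r),\qquad \mathcal E=\frac{\rho\bar V}{w}.$$

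If $n<2$, put $\mathcal E=\rho T$.

A *local sum* for the episode at $\tau$ is a sum of at most $Cw$ terms $(D_{\tau+k,r}/w)^2$, with $|k|\le4w$ and $0\le r\le w$. The offsets and lengths must not depend on $\tau$ or on the arms, although they may be independently random.

**Lemma 4.** *A local sum has expected total at most $C\mathcal E$ over all episodes, and at most $C\theta\mathcal E$ over the probes.*

*Proof.* If $n<2$, then $w<4b/a$, so each local sum is at most $C$, and (7) applies. Assume $n\ge2$. By (7), it suffices to show $V(k,r)\le C\bar V$.

At most two updates separate $q_t$ from $q_{t+k}$. By Lemma 3, each changes every probability by a factor in $[1/2,2]$. Hence $V(k,r)\le16V(0,r)$.

Let $n_0=\lfloor n/2\rfloor$. For $r\le n_0$, square the identity $D_{t,r}=D_{t,r+r'}-D_{t+r,r'}$ and average over $r'\in[n_0]$. This gives $V(0,r)\le34n\bar V/n_0\le102\bar V$. Any interval of length at most $w$ splits into at most $\lceil w/n_0\rceil\le C$ intervals of length at most $n_0$. The Cauchy–Schwarz inequality finishes the proof. ∎

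### Step 4. The cost of probes

**The estimate.** The sets $S$ and $S'$ have the same law, so the terms $\hat f$ cancel in expectation. Also, $\frac2w\sum_{s\in S}\ell_s(k)$ has mean $x_{\tau+w}(k)$ and variance at most $1/w$. Since $F$ is $b$-Lipschitz, given $I$ and $J$ we have

$$\mathbb EG=f_{\tau+w}(J)-f_{\tau+w}(I),\qquad w\,\mathbb EG^2\le C+Cw\,(D_{\tau,w}/w)^2 . \tag{9}$$

The last term is a constant times a local sum.

**Mixing.** Let $\tilde S$ be the set of rounds assigned to the challenger. It is independent of $(I,J)$. Put $u=A(d\,\mathbf 1_{\tilde S})$ and $v=Ad-u$. By (1), the values of Mix for $(I,J)$ and for $(J,I)$ add up to at most $L\sum_t|u_tv_t|$.

Only the fewer than $2w$ windows meeting $(\tau,\tau+w]$ contribute. For such a window, let $D$ be the sum of $d$ over the intersection. Then $\mathbb Eu_t^2\le(D/w)^2+1/w$ and $v_t^2\le2u_t^2+2(Ad)_t^2$. Since $I$ and $J$ are exchangeable, $\mathbb E\,\mathrm{Mix}$ is at most $C$ plus $C$ times an expected local sum.

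**Switching.** Since $I'\sim q'$,

$$\mathbb E\,\mathrm{Switch}=\mathbb E\sum_kq(k)\Gamma(I,k)+\mathbb E\sum_k\big(q'(k)-q(k)\big)\Gamma(I,k).$$

For each straddling window, split $x_t(k)-x_t(I)$ into its part $v_t$ before the switch and its part $u_t$ after it. Both have the form $D/w$ for an interval sum $D$.

By (1), $\Gamma(I,k)+\Gamma(k,I)\le L\sum_t|u_tv_t|$. By exchangeability, the first expectation is at most $C$ times an expected local sum. Also $\Gamma(I,k)^2\le b^2w\sum_tv_t^2$. By Lemma 3, the second expectation is at most

$$2\eta\,\mathbb E\Big[|G|\sum_kq(k)|\Gamma(I,k)|\Big]\le\eta\,\mathbb E\Big[wG^2+b^2\sum_kq(k)\sum_tv_t^2\Big].$$

**Drift.** Subtracting the constant $f_t(I)$ does not change $\langle q'-q,f_t\rangle$. Lemma 3 then gives

$$\mathrm{Drift}\le\eta\Big[2wG^2+b^2\sum_kq(k)\sum_{t\in(\tau+2w,\tau+4w]}\big(x_t(k)-x_t(I)\big)^2\Big].$$

In the last two displays, averaging over $k\sim q$ is the same as averaging over a fresh challenger. Combining these bounds with (9) and Lemma 4 yields

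$$\mathbb E\sum_{\text{probes}}(\mathrm{Mix}+\mathrm{Switch}+\mathrm{Drift})\le C\theta(\rho T+\mathcal E),\qquad \mathbb E\sum_{\text{probes}}wG^2\le C\theta(\rho T+\mathcal E). \tag{10}$$

**Learning.** Let $u$ put mass $1-1/T$ on arm $i$ and spread the remaining mass uniformly. Its divergence from the initial distribution is at most $K\log T$. By (9), the conditional mean of $\langle q-u,\hat g\rangle$ is $\langle q-u,f_{\tau+w}\rangle$. Summing Lemma 3 and using (7) and (10) gives

$$\theta\rho\sum_{\tau=0}^{T-4w}\mathbb E\langle q_\tau-u,f_{\tau+w}\rangle\le\frac{K\log T}{\eta}+\frac{C\eta\theta}{w}(\rho T+\mathcal E).$$

This omits at most $4w$ rounds, and replacing $u$ by arm $i$ costs at most 1. Since $\eta=\theta\rho w$,

$$\sum_{t=1}^T\mathbb E\langle q_{t-w},f_t\rangle-H(\ell(i))\le\frac{K\log T}{\theta^2\rho^2w}+C\theta(\rho T+\mathcal E)+4w+1 . \tag{11}$$

### Step 5. The gain from chases

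Assume $n\ge2$ and fix $\tau,I,J$. In this step, write $d_s$ for $d_{\tau+s}$ and $D_s$ for $D_{\tau,s}$. Define the chase process for all $n$ steps, so that its length $r$ is independent of the process.

Let $e_s$ indicate that the challenger is chosen. Put $\hat d_s=\hat D_s-\hat D_{s-1}$ and $\varphi_s=\varphi(\hat D_{s-1})$. Since $\beta^2\le\pi_s\le1/2$, we have $|\hat d_s|\le\beta^{-2}$. The conditional mean of $\hat d_s$ is $d_s$.

Define $\Psi(y)=\int_y^0\varphi(u)\,du$. This function is nonnegative, convex and 1-Lipschitz, and $\Psi'=-\varphi$ is $(1/n)$-Lipschitz. Therefore

$$0\le\Psi(\hat D_s)-\Psi(\hat D_{s-1})+\varphi_s\hat d_s\le\frac{1}{2n\beta^4}. \tag{12}$$

By Taylor's theorem,

$$\mathrm{Mix}\le\sum_{s=1}^rM_se_sd_s+\frac{L}{2w^2}\sum_{\text{windows}}\Big(\sum_{s\in(s_0,s_1]}e_sd_s\Big)^2,\qquad M_s=\frac1w\sum_{t=\tau+s}^{\tau+s+w-1}F'(x_t(I)).$$

Here $(s_0,s_1]\subseteq(0,r]$ is the part of the chase inside the window, and at most $2w$ windows contribute. The weights satisfy $a\le M_s\le b$ and $|M_{s+1}-M_s|\le b/w$. Since $\mathbb Ee_s=\beta^2+\beta\,\mathbb E\varphi_s$, there are three terms to bound.

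**The adaptive first-order term.** Let $\psi_s=\mathbb E\Psi(\hat D_s)\ge0$, with $\psi_0=0$. By (12) and summation by parts,

$$\sum_{s=1}^rM_s\,\mathbb E[\varphi_s]\,d_s\le\sum_{s=1}^rM_s(\psi_{s-1}-\psi_s)+C_\beta\le-a\psi_r+\frac bw\sum_{s=1}^n\psi_s+C_\beta .$$

Since $nb/w\le a/2$, the average of the right side over $r\in[n]$ is at most $C_\beta-\frac a{2n}\sum_r\psi_r$. By Jensen's inequality and $|D_r|\le n$,

$$\psi_r\ge\Psi(D_r)=\frac{\min\{D_r,0\}^2}{2n}.$$

Exchanging $I$ and $J$ reverses the sign of $D_r$. After multiplying by $\beta$ and averaging over the arms, this term is at most

$$C_\beta-\frac{a\beta}{8n}\cdot\frac1n\sum_{r=1}^n\mathbb E_{I,J}D_r^2 . \tag{13}$$

**The baseline first-order term.** Let $u=A(d\,\mathbf 1_{(\tau,\tau+r]})$, in the original time indices. Then $\beta^2\sum_{s\le r}M_sd_s=\beta^2\sum_tF'(x_t(I))u_t$. Averaging with the exchanged pair bounds this by $\frac12\beta^2L\sum_t|(Ad)_t|\,|u_t|$. That is at most $C\beta^2$ times a local sum.

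**The second-order term.** With all sums over $(s_0,s_1]$,

$$\sum e_sd_s=\sum(e_s-\pi_s)d_s+\beta\sum\varphi_s(d_s-\hat d_s)+\beta^2(D_{s_1}-D_{s_0})+\beta\sum\varphi_s\hat d_s .$$

The first two terms are martingale sums with second moments at most $C_\beta n$. By (12) and the Lipschitz property of $\Psi$,

$$\Big|\sum\varphi_s\hat d_s\Big|\le|\hat D_{s_1}-\hat D_{s_0}|+C_\beta .$$

Moreover, $\mathbb E(\hat D_{s_1}-\hat D_{s_0})^2\le(D_{s_1}-D_{s_0})^2+C_\beta n$. Consequently,

$$\mathbb E\Big(\sum e_sd_s\Big)^2\le C\beta^2(D_{s_1}-D_{s_0})^2+C_\beta n .$$

In expectation, the second-order term is thus at most $C_\beta$ plus $C\beta^2$ times a local sum.

**Summing over chases.** By (7), the negative part of (13) recovers all terms of $\bar V$ with $t\in\{0,\dots,T-4w\}$. At most $5w$ other values of $t$ contribute to $\bar V$, each by at most $w^2$. Using $n\le w$, $\rho w\le1$ and Lemma 4,

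$$\mathbb E\sum_{\text{chases}}\mathrm{Mix}\le C_\beta\,\rho T+Cw+C\beta^2\mathcal E-(1-\theta)\frac{a\beta}{8}\,\mathcal E . \tag{14}$$

### Step 6. Complete the proof

Substitute (10), (11) and (14) into (8). Since $\theta\le1/4$, the coefficient of $\mathcal E$ is at most

$$C\theta+C\beta^2-a\beta/16 .$$

Choose $\beta$ with $C\beta^2\le a\beta/32$, and then $\theta$ with $C\theta\le a\beta/32$. Both depend only on $F$, and the coefficient is now nonpositive. If $n<2$, there are no chases and $\mathcal E=\rho T$. In either case, for a constant $C'$ depending only on $F$, the regret is at most

$$C'\Big(\frac{KB^2\log T}{w}+\frac TB+w\Big).$$

The choice of $B$ gives the theorem. ∎

## C. Proof of Proposition 1

We use two published lower bounds for two arms, $N$ rounds, and oblivious values in $[0,1]$.

- With bandit feedback, the minimax value of expected regret plus expected number of switches is $\tilde\Omega(N^{2/3})$ (Dekel et al. 2014b).
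- If the loss is the minimum, or the maximum, of the last two values, the minimax regret is $\tilde\Omega(N^{2/3})$, even when the selected values are observed (Dekel et al. 2014a).

**Part (i).** Take a table $u$ for the switching-cost game with $T-2w$ rounds, and pad it with $w$ zero rounds at each end. Set $\ell_t(1)=u_t(1)/12$ and $\ell_t(2)=1-u_t(2)/12$. Observing $Z_t$ is equivalent to observing $u_t(X_t)$. So any policy for our game induces a policy for the switching-cost game.

Consider a window contained in $[T]$. Let $\bar u\le1/12$ be the average of $u_s(X_s)/12$ over it, and let $\lambda\le1/2$ be the fraction of rounds spent on the less-played arm. If arm 1 is played more, the window average lies in $[\bar u+\lambda/2,\ 2/3]$. Since $\bar u+\lambda/2\le1/3$, the loss is at least $\bar u+\lambda/2$. The other case is symmetric. A fixed arm pays exactly its own $\bar u$.

A window containing $k$ switches has $\lambda\ge k/(2w)$. Each switch of the induced policy lies in $w-1\ge w/2$ windows, so it adds at least $1/8$ to the loss. Our regret is therefore at least $\frac1{12}(\text{regret}+\text{switches})-w$, with both quantities measured in the induced game. As $w\le\sqrt T$, this is $\tilde\Omega(T^{2/3})$ in the worst case.

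**Part (ii).** Write $w=2h$. Place a table for the two-value game at rounds $h,2h,\dots,\lfloor T/h\rfloor h$. Fill all other rounds with 1 for the minimum, or with 0 for the maximum.

Every window contained in $[T]$ includes exactly two consecutive multiples of $h$. Apart from the boundary, each such pair occurs in exactly $h$ windows. The filler rounds give no information and do not affect these windows' losses. Up to an additive $O(w)$, the regret is therefore $h$ times the regret of the induced policy in the two-value game. In the worst case this is

$$h\cdot\tilde\Omega\big((T/h)^{2/3}\big)-O(w)=\tilde\Omega\big(w^{1/3}T^{2/3}\big).\qquad∎$$
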